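# An Exact Regularization Threshold for Weak-to-Strong Distillation without Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak-to-strong distillation trains a student toward a closed-form policy built from the logit change of a small teacher. Yang et al. (2026) prove that gradient descent on a linear-softmax head reaches this policy when the student's features cover the change exactly. We remove the coverage assumption. For every guidance signal, gradient descent converges to a finite head, and we determine the sharp worst-case distance of that head from the closed form. We then identify an explicit critical regularization strength $\beta_c$, which depends only on the features and the guidance. Gradient descent converges geometrically to the best student for all reference policies, prefix weights, and initializations **if and only if** $\beta\ge\beta_c$. Exact coverage is the case $\beta_c=0$. We also prove a tracking bound for prefixes sampled from the current student, and show that its constant must in general be exponential in the dimension.

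## 1 Introduction

Weak-to-strong on-policy distillation (OPD) rewards a large student for following the change that post-training made to a small teacher (Feng et al., 2026; Yu et al., 2026). With a KL penalty of strength $\beta$, the ideal policy at each prefix is available by logit arithmetic (Liu et al., 2024). Yang et al. (2026) use this closed form to predict the outcome of training. Their main theorem supports the prediction in a linear-softmax model: if the guidance lies in the span of the student's features, head gradient descent converges geometrically to the closed form.

Exact coverage is fragile. It fails for almost every signal once the number of prefixes exceeds the feature rank, and the support gate used by Yang et al. need not preserve it. For partial coverage they bound the error of a nearly optimal head, but do not show that training finds one. The loss is bounded and nonconvex, so even boundedness of the iterates needs proof.

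We determine *how much uncovered guidance gradient descent can tolerate*. The answer is expressed through circuits, the minimal linear relations that every student logit change must satisfy. Each circuit tests the guidance, and the largest suitably normalized violation is a critical value of $\beta$.

We contribute three results.

- **Convergence for every guidance signal.** Gradient descent always converges. Its limit has token-level error at most $\xi/\beta$, where the explicit constant $\xi$ is optimal for each pair of features and guidance.
- **An exact threshold for global optimality.** For $\beta\ge\beta_c$, convergence is geometric and the limit is the unique best student. For every $\beta<\beta_c$, some reference policy and prefix weights create a suboptimal attractor.
- **Tracking under changing prefixes.** A weaker error bound holds for on-policy and minibatch updates with a constant step size. We give an example in which minibatching increases the worst recurring error by a factor exponential in the dimension.

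## 2 Related Work

**Convergence of Regularized Softmax Policies.** Mei et al. (2020) prove geometric convergence for tabular policies. Chen et al. (2026) treat log-linear policies in general decision processes under a realizability assumption. Huang et al. (2026, Appendix B.2) analyze softmax-linear policy gradient by confining the iterates to a region of concavity. Cayci et al. (2021) allow approximation error for natural policy gradient, while Lin et al. (2025) give feature conditions for unregularized bandits. For other smooth parameterizations, spurious minima can occur at every regularization level (Gaur et al., 2026). Our closest predecessor is Yang et al. (2026), whose model and Fisher bounds we use. We know of no earlier necessary and sufficient threshold for the misspecified problem.

**Theory of On-Policy Distillation.** Token-level OPD differentiates a divergence at prefixes generated by the student (Agarwal et al., 2024). Recent work studies its vanishing gradients (Strauss et al., 2026), the sample complexity of reverse-KL distillation (Liu et al., 2026), and the reward earned by a misspecified reverse-KL projection (Zhang et al., 2026). We ask when ordinary gradient descent finds the best student at given prefixes.

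**Weighted Regression and Projection Methods.** The link between these gradients and weighted regression is classical (Kakade, 2001; Salimans and Knowles, 2013). So is convexity in mean parameters when the target is realizable (Wainwright and Jordan, 2008). Weighted least-squares fits are bounded uniformly over the weights (Stewart, 1989; Todd, 1990), with constants governed by circuits (Ekbatani et al., 2022). The first bound in Lemma 4 is of this known type. The second is the new inequality that yields our threshold. Lemma 6 is a quantitative variant, under a spectral step-size condition, of the boundedness theorems for inconsistent projections of Aharoni et al. (1984) and Meshulam (1996); see Reem and Censor (2026) for recent extensions.

## 3 Preliminaries

**Linear-Softmax Model.** Fix $n$ prefixes, a vocabulary of size $V\ge2$, and weights $\mu_i>0$ that sum to one. The feature matrix $A\in\mathbb R^{n\times d}$ has nonzero rows $\boldsymbol a_i^\top$. A prefix with zero features would only add a constant to the loss. The reference logits $Z$ and the guidance $D$ are arbitrary $n\times V$ matrices, with rows $Z_i^\top$ and $D_i^\top$. For a head change $W\in\mathbb R^{d\times V}$, set

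$$
p_i(W)=\operatorname{softmax}(Z_i+W^\top\boldsymbol a_i),\qquad q_i=\operatorname{softmax}(Z_i+D_i/\beta),
$$

$$
\mathcal L(W)=\beta\sum_i\mu_i\,\mathrm{KL}(p_i(W)\,\|\,q_i).
$$

Yang et al. take $Z=AW_{\rm ref}$, let $D$ be the teachers' logit difference, and start at $W=0$. Gated guidance is another choice of $D$.

We work in $\mathcal U=\{W:A^\dagger AW=W,\ W\mathbf 1=0\}$, since the orthogonal component of a head neither affects the policy nor moves during training. Let $\Lambda$ and $\gamma$ be the largest and the smallest positive eigenvalue of $\Sigma=A^\top\operatorname{diag}(\mu)A$. Write $m_\star=\min_{i,a}q_{ia}$, and let $a_{\min},a_{\max}$ be the extreme values of $\|\boldsymbol a_i\|$. For heads and arrays, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute entry. A single index $j$ denotes a prefix–token pair $(i,a)$.

**Tracking Error.** At a given head, a bar denotes centering under the student: $\bar v_{ia}=v_{ia}-\sum_bp_{ib}v_{ib}$. We measure error by the token advantage

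$$
x(W)=\overline{D/\beta-AW},\qquad\text{that is,}\qquad x_{ia}=\log\frac{q_{ia}}{p_{ia}}+\mathrm{KL}(p_i\|q_i). \tag{1}
$$

It vanishes exactly when the student equals the closed form.

**Coverage and Circuits.** The covered signals form the subspace

$$
\mathcal S=\{AW+c\mathbf 1^\top:W\in\mathcal U,\ c\in\mathbb R^n\},\qquad \mathcal S^\perp=\{h:A^\top h=0,\ h\mathbf 1=0\}.
$$

The coverage condition of Yang et al. is $D\in\mathcal S$. Let $\delta=\min_{S\in\mathcal S}\|D-S\|_\infty$, and fix a minimizer $\beta A\widehat W+\hat c\mathbf 1^\top$.

A *circuit* is a nonzero $h\in\mathcal S^\perp$ whose support is minimal under inclusion. There are finitely many up to scaling, and they span $\mathcal S^\perp$. Since no feature vector is zero, a circuit occupies at least two rows and so has at least two positive entries. Define

$$
\beta_c=\max_{h\text{ circuit}}\ \max_{\substack{j\ne j'\\ h_j,h_{j'}>0}}\frac{\langle h,D\rangle}{4}\Big(\frac1{h_j}+\frac1{h_{j'}}\Big),
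\qquad
\xi=\max_{h\text{ circuit}}\ \max_{h_j\neq0}\frac{|\langle h,D\rangle|}{|h_j|}, \tag{2}
$$

with both equal to zero if there are no circuits. Then $0\le\beta_c\le\xi/2$. Each of $\beta_c$, $\xi$, and $\delta$ vanishes exactly under coverage, and none changes when a covered signal is added to $D$.

## 4 Theoretical Results

Appendix A.1 defines an explicit constant $K$ that depends only on $A$ and $V$. Put

$$
\kappa=2+\sqrt2\,a_{\max}K,\qquad \ell=\max\big\{1,\ \min\{\log(1/m_\star),\ \kappa\delta/\beta\}\big\}.
$$

Thus $\ell=1$ under coverage, and $\ell$ is always at most logarithmic in $1/m_\star$.

**Theorem 1 (Tracking and the exact threshold).** *Run $W_{k+1}=W_k-\eta\nabla\mathcal L(W_k)$ from any $W_0\in\mathcal U$, with $0<\eta\le(\beta\Lambda\ell)^{-1}$.*

1. *For every $D$, the iterates converge to a stationary head $W_\infty$. For Lebesgue-almost every $D$, they do so geometrically. Every stationary head satisfies*
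$$
\|x(W)\|_\infty\le\frac{\xi}{\beta},\qquad \max_i\mathrm{KL}(p_i(W)\|q_i)\le\frac{\xi^2}{2\beta^2}.
$$
*For each $(A,D,\beta)$, the supremum of $\|x(W)\|_\infty$ over $Z$, $\mu$, and stationary $W$ equals $\xi/\beta$.*

2. *If $\beta\ge\beta_c$, then $W_\infty$ is the only stationary head in $\mathcal U$, it minimizes $\mathcal L$ globally, and convergence is geometric. For all $W$,*
$$
\mathcal L(W)-\mathcal L(W_\infty)\ge(\beta-\beta_c)\sum_i\mu_i\,\mathrm{KL}(p_i(W)\,\|\,p_i(W_\infty)). \tag{3}
$$

3. *If $\beta<\beta_c$, then for the same $A$ and $D$ there are $Z$ and $\mu$ for which $\mathcal L$ has a strict local minimum that is not global. It attracts an open set of initial heads for every admissible $\eta$. If $V=2$ and no two feature vectors are parallel, one can take $Z=AW_{\rm ref}$.*

*Remark (Comparison with exact coverage).* At $\delta=0$ we have $\beta_c=\xi=0$, and we recover the convergence theorem of Yang et al. with the same step sizes. Proposition A.1 also improves its rate. Their iteration bound multiplies $\log(1/\text{accuracy})$ by an exponential in the initial distance, whereas ours adds the two terms. For $0<\beta_c\le\beta$, part 2 shows that training drives the optimization gap in their partial-coverage bound to zero. The covered part of the guidance may be arbitrarily large.

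*Remark (Size of the threshold).* Suppose $\ker A^\top$ is spanned by one vector $c$, whose two smallest nonzero absolute entries are $c_{(1)}\le c_{(2)}$. The circuits are the nonzero multiples of $c(e_a-e_b)^\top$. If $\omega$ is the largest entry of $c^\top D$ minus the smallest, then

$$
\beta_c=\frac\omega4\Big(\frac1{c_{(1)}}+\frac1{c_{(2)}}\Big),\qquad \xi=\frac{\omega}{c_{(1)}}.
$$

In general $2\beta_c\le\xi\le\chi(A)\,\delta$, where $\chi(A)$ does not depend on the vocabulary size (Appendix A.5).

In on-policy training, the prefix weights change at every step. The next theorem allows them to be random and to depend on the past.

**Theorem 2 (Tracking under changing prefix weights).** *Let step $k$ use the gradient of $\mathcal L$ with weights $\mu^{(k)}\ge0$, held fixed during differentiation. Suppose that $\Sigma_k=A^\top\operatorname{diag}(\mu^{(k)})A$ satisfies $\eta\beta\Sigma_k\preceq I$. Let $R_0=\|W_0-\widehat W\|$. There is a nonincreasing sequence $\varepsilon_k$, with $\varepsilon_0=R_0$, such that*

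$$
\|W_k-\widehat W\|\le\varepsilon_k+\frac{K\delta}{\beta},\qquad \|x(W_k)\|_\infty\le\sqrt2\,a_{\max}\varepsilon_k+\frac{\kappa\delta}{\beta}.
$$

*All token probabilities remain at least $m=m_\star\exp(-\sqrt2\,a_{\max}R_0-\kappa\delta/\beta)$. If also $\mathbb E[\Sigma_k\mid\text{past}]\succeq\gamma' I$ on $\operatorname{range}(A^\top)$ for some $\gamma'>0$, then*

$$
\mathbb E\,\varepsilon_k^2\le(1-\eta\beta m\gamma')^kR_0^2,\qquad \varepsilon_k\to0\ \text{ almost surely}.
$$

*Remark (Student-generated prefixes).* Take all histories of length less than $L$ from finitely many prompts, each prompt having probability at least $\pi_{\min}>0$. Let $\mu^{(k)}$ be the empirical prefix distribution of a batch of length-$L$ student rollouts, and let $\eta\le(\beta a_{\max}^2)^{-1}$. The probability bound gives $\mathbb E[\mu_i^{(k)}\mid\text{past}]\ge\pi_{\min}m^{L-1}/L$, so the last hypothesis holds automatically. Any equilibrium of the expected update also obeys the sharp bound $\xi/\beta$, because that bound is uniform in $\mu$. The sampled iterates need not obey it (Proposition A.2).

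## 5 Conclusion

For a linear-softmax student, exact coverage is the endpoint $\beta_c=0$ of a larger regime in which gradient descent finds the best head. That regime is precisely $\beta\ge\beta_c$. Outside it, training still converges, with token-level error at most $\xi/\beta$.

The threshold is exact as a guarantee over all reference policies and prefix weights. A particular instance can be well behaved below it, and for references of the form $AW_{\rm ref}$ we prove necessity only in the stated binary case. Nearly dependent features can make $\beta_c$ large, and we do not give an efficient way to compute it. Our results assume fixed features and a full-vocabulary gradient at each visited prefix.

## Appendix A: Proofs for the Theoretical Results

We first record the constants and rates, followed by four lemmas. The theorems are derived from the lemmas in A.3, and the lemmas are proved in A.4. Section A.5 examines the size of the constants.

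### A.1 Quantitative Statements

Consider finitely many unit vectors $u_j$ in a Euclidean space. A *flat* is an intersection of some of the hyperplanes $u_j^\perp$, the whole space included. Let $P_F$ be the orthogonal projection onto a flat $F$. The *separation* $\theta\in(0,1]$ is the smallest nonzero value of $\|P_Fu_j\|$ over all $F$ and $j$.

In our model, let $r=\dim\mathcal U=(V-1)\operatorname{rank}A$. Let $\theta$ be the separation of the vectors $u_{iab}$ below, and define $K$ by

$$
u_{iab}=\frac{\boldsymbol a_i(e_a-e_b)^\top}{\sqrt2\,\|\boldsymbol a_i\|}\in\mathcal U\quad(a<b),\qquad K=\frac{\sqrt{2r}}{a_{\min}}\Big(\frac3\theta\Big)^{r}.
$$

**Proposition A.1 (Explicit rates).** *In the setting of Theorem 1, take $R_0$, $m$, and $\varepsilon_k$ from Theorem 2.*

*(a) With $c_0=\eta\beta\gamma m_\star e^{-\kappa\delta/\beta}$,*
$$
\varepsilon_k\le R_0\min\Big\{(1-\eta\beta m\gamma)^k,\ \exp\big(e^{\sqrt2a_{\max}R_0}-1-c_0k/2\big)\Big\}.
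$$

*(b) If $\beta>\beta_c$, then*
$$
\limsup_k\|W_k-W_\infty\|^{1/k}\le1-\eta(\beta-\beta_c)\gamma m_\star e^{-\xi/\beta}.
$$

*(c) If $\beta>\beta_c$ and also $\eta\beta\Lambda\log(1/m_\star)\le1$, then for all $k$,*
$$
\mathcal L(W_k)-\min\mathcal L\le\Big(1-\frac{2\eta(\beta-\beta_c)m^2\gamma^2}{\Lambda}\Big)^k\big(\mathcal L(W_0)-\min\mathcal L\big).
$$

### A.2 Supporting Lemmas

Products of arrays are entrywise, and a sum without an index runs over all entries. At a head $W$, set $w_{ia}=\mu_ip_{ia}(W)$. The Fisher operator $G_W$ on $\mathcal U$ is defined by $\langle E,G_WE'\rangle=\sum w\,\overline{AE}\,\overline{AE'}$.

**Lemma 3 (Derivatives and elementary bounds).** *For $E\in\mathcal U$ and $v=\overline{AE}$,*
$$
\langle\nabla\mathcal L,E\rangle=-\beta\sum wxv,\qquad \nabla^2\mathcal L[E,E]=\beta\sum w(1-x)v^2, \tag{4}
$$
$$
\Big(\min_jp_j\Big)\operatorname{tr}(E^\top\Sigma E)\le\langle E,G_WE\rangle\le\tfrac12\operatorname{tr}(E^\top\Sigma E). \tag{5}
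$$
*These hold for any nonnegative prefix weights. Moreover,*
$$
-x_j\le\log(1/m_\star),\qquad p_j\ge m_\star e^{-\|x\|_\infty},\qquad \mathrm{KL}(p_i\|q_i)\le\tfrac12\|x\|_\infty^2, \tag{6}
$$
$$
\|x(W)\|_\infty\le2\delta/\beta+\sqrt2\,a_{\max}\|W-\widehat W\|. \tag{7}
$$

For any positive array $w$, the *$w$-residual* is the unique $y\in D/\beta+\mathcal S$ with $wy\in\mathcal S^\perp$. It is the residual of the $w$-weighted least-squares fit of $D/\beta$ by $\mathcal S$.

**Lemma 4 (Circuit inequalities).** *Every $w$-residual satisfies $\|y\|_\infty\le\xi/\beta$. For all $v\in\mathcal S$,*
$$
\sum wyv^2\le\frac{\beta_c}{\beta}\sum wv^2,
$$
*and this inequality is strict if $\beta_c>0$ and $v\neq0$.*

Let $y(W)$ be the residual for the weights $w$ at $W$, and let $T(W)\in\mathcal U$ be the fitted head. Both are smooth in $W$. The rows of $wy$ sum to zero, so $y=\overline{D/\beta-AT(W)}$. Define the mean parameter $\tau(W)=\nabla\psi(W)$, where $\psi(W)=\sum_i\mu_i\log\sum_a\exp\big((Z+AW)_{ia}\big)$ is viewed as a function on $\mathcal U$.

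**Lemma 5 (Curvature in mean parameters).** *We have $\nabla\mathcal L(W)=\beta G_W(W-T(W))$. The map $\tau$ is a diffeomorphism from $\mathcal U$ onto an open convex set, with derivative $G_W$. If $\tau(W_t)$ is affine in $t$, then*
$$
\frac{d^2}{dt^2}\mathcal L(W_t)=\beta\sum w(1-y)v^2,\qquad v=\overline{A\dot W_t}. \tag{8}
$$

The advantage $x$ in (4) can be arbitrarily large. In (8) it is replaced by the residual $y$, which Lemma 4 controls at every head.

**Lemma 6 (Bounded response to inconsistent targets).** *Let $u_j$ be unit vectors with separation $\theta$ in an $r$-dimensional Euclidean space. Suppose $X_0=0$ and*
$$
X_{k+1}=X_k-\sum_j\lambda_{jk}\big(\langle u_j,X_k\rangle-t_j\big)u_j,
$$
*where $\lambda_{jk}\ge0$, $\sum_j\lambda_{jk}u_j\otimes u_j\preceq I/2$, and $|t_j|\le\epsilon$. Then $\|X_k\|\le\sqrt r\,(3/\theta)^r\epsilon$ for all $k$.*

### A.3 Proofs of the Main Theorems

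*Proof of Theorem 2.* Let $R=D-\beta A\widehat W-\hat c\mathbf 1^\top$, so that $\|R\|_\infty=\delta$. Apply the identity $\operatorname{Cov}_p(f,g)=\sum_{a<b}p_ap_b(f_a-f_b)(g_a-g_b)$ to the gradient in (4). It shows that $W_k-\widehat W$ obeys the recursion of Lemma 6, with vectors $u_{iab}$ and

$$
\lambda_{iab,k}=2\eta\beta\mu_i^{(k)}\|\boldsymbol a_i\|^2p_{ia}(W_k)p_{ib}(W_k),\qquad t_{iab}=\frac{R_{ia}-R_{ib}}{\sqrt2\,\beta\|\boldsymbol a_i\|}.
$$

The operator $M_k=\sum\lambda_{iab,k}\,u_{iab}\otimes u_{iab}$ is $\eta\beta$ times the Fisher operator for the weights $\mu^{(k)}$. By (5), $0\preceq M_k\preceq I/2$.

Fix these coefficients at their realized values. Define $H_0=W_0-\widehat W$, $H_{k+1}=(I-M_k)H_k$, and $\varepsilon_k=\|H_k\|$. The sequence $\varepsilon_k$ is nonincreasing. The difference $X_k=W_k-\widehat W-H_k$ follows the recursion of Lemma 6 from zero, with $\epsilon=\sqrt2\delta/(\beta a_{\min})$. Hence $\|X_k\|\le K\delta/\beta$. The bounds on the head, the advantage, and the probabilities now follow from (7) and (6).

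Since $M_k^2\preceq M_k$, inequality (5) gives

$$
\varepsilon_{k+1}^2\le\varepsilon_k^2-\langle H_k,M_kH_k\rangle\le\varepsilon_k^2-\eta\beta m\operatorname{tr}(H_k^\top\Sigma_kH_k).
$$

The past determines $H_k$, so taking conditional expectations proves the rate. A nonincreasing sequence that tends to zero in mean square also does so almost surely. ∎

*Proof of Theorem 1.*

**Convergence.** Theorem 2 with constant weights shows that the iterates are bounded and that $\varepsilon_k\to0$. By (6), (7), and convexity of the norm, $-x_j\le\ell+o(1)$ throughout the segment $[W_k,W_{k+1}]$. On that segment, (4) and (5) give

$$
\eta\nabla^2\mathcal L\preceq\tfrac12\eta\beta\Lambda\,(1+\ell+o(1))\,I\preceq(1+o(1))\,I.
$$

Therefore, for all large $k$,

$$
\mathcal L(W_{k+1})\le\mathcal L(W_k)-\tfrac\eta4\|\nabla\mathcal L(W_k)\|^2. \tag{9}
$$

We use the following consequence of Absil et al. (2005, Theorem 3.2). Let $f$ be real analytic and $W_k$ bounded. Suppose that eventually $f(W_k)-f(W_{k+1})\ge\sigma\|\nabla f(W_k)\|\,\|W_{k+1}-W_k\|$ for a fixed $\sigma>0$, and that equal successive values imply equal iterates. Then $W_k$ converges.

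Inequality (9) verifies both conditions. The limit is stationary because the steps tend to zero. Every stationary head is the limit of a constant trajectory, so we have also shown that

$$
\eta\nabla^2\mathcal L(W)\preceq I\quad\text{at every stationary }W. \tag{10}
$$

**Error at stationary heads.** By Lemma 5, stationarity means $W=T(W)$, and hence $x=y$. Lemma 4 and (6) give the two error bounds.

**Geometric convergence.** Suppose the Hessian at $W_\infty$ is nonsingular. Near $W_\infty$ there is then a constant $C$ with

$$
\|W-W_\infty\|\le C\|\nabla\mathcal L(W)\|,\qquad |\mathcal L(W)-\mathcal L(W_\infty)|\le C\|\nabla\mathcal L(W)\|^2.
$$

By (9), the gap $\mathcal L(W_k)-\mathcal L(W_\infty)$ is eventually nonnegative and contracts geometrically. It also dominates $\frac\eta4\|\nabla\mathcal L(W_k)\|^2$, so $W_k\to W_\infty$ geometrically.

To see that nonsingularity is generic, replace $D$ by $D+\beta AE$ with $E\in\mathcal U$. The weights $w$ do not depend on $D$, so $T(W)$ becomes $T(W)+E$. Stationary heads then solve $W-T(W)=E$, and the Hessian at a solution is $\beta G_W(I-T'(W))$. By Sard's theorem, for almost every $E$ all these Hessians are nonsingular. The set of signals admitting a singular stationary head is the projection of a closed set, hence measurable. It meets each translate of $A\mathcal U$ in a null subset, so it is null by Fubini's theorem.

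**Global optimality for $\beta\ge\beta_c$.** Join $W_\infty$ to any other head $W$ by a curve $W_t$, $t\in[0,1]$, with affine mean parameter. The velocity is nonzero, so $v=\overline{A\dot W_t}$ is a nonzero element of $\mathcal S$. Lemmas 4 and 5 give

$$
\frac{d^2}{dt^2}\mathcal L(W_t)\ge(\beta-\beta_c)\sum wv^2, \tag{11}
$$

and the left side is strictly positive even when $\beta=\beta_c$. The first derivative vanishes at $t=0$. Thus $W$ has strictly larger loss than $W_\infty$ and is not stationary. Since $x=y$ at $W_\infty$, Lemma 4 and (4) also show that the Hessian there is positive definite. Convergence is therefore geometric.

Let $\mathcal R(W)=\sum_i\mu_i\mathrm{KL}(p_i(W)\|p_i(W_\infty))$. Applying (8) to the covered guidance $\beta AW_\infty$, whose residual is zero, gives $\frac{d^2}{dt^2}\mathcal R(W_t)=\sum wv^2$. So $\mathcal L-(\beta-\beta_c)\mathcal R$ is convex along the curve and has zero derivative at $t=0$. This proves (3).

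**Realizing arbitrary weights.** Both lower bounds use the following construction. Given a positive array $w$, write its residual as $y=D/\beta-AW^\circ-c\mathbf 1^\top$. Set

$$
\mu_i=\frac{\sum_aw_{ia}}{\sum w},\qquad Z=\log w-AW^\circ. \tag{12}
$$

Then $\mu_ip_{ia}(W^\circ)$ is proportional to $w_{ia}$. Hence $W^\circ$ is stationary and $x(W^\circ)=y$.

Fix a circuit $h$ and an index $j$ in its support. By minimality, the coordinate functionals indexed by $\operatorname{supp}h\setminus\{j\}$ are linearly independent on $\mathcal S$. Extend this index set to a set $B$ for which the restriction $\mathcal S\to\mathbb R^B$ is bijective. Necessarily $j\notin B$.

**Sharpness of $\xi$.** If $\xi>0$, choose $h$ and $j$ attaining it. Put weight $N$ on $B$ and weight $1$ elsewhere, and let $N\to\infty$. Lemma 4 bounds $y$ uniformly. For $e\in B$, pair $wy\in\mathcal S^\perp$ with the element of $\mathcal S$ that equals $1$ at $e$ and $0$ on the rest of $B$. This gives $Ny_e=O(1)$. From $\langle h,y\rangle=\langle h,D\rangle/\beta$ we conclude that $|y_j|\to\xi/\beta$.

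**A stationary head below the threshold.** Let $\beta<\beta_c$, and take $h,j,j'$ attaining $\beta_c$. Scale $h$ so that $\langle h,D\rangle=\beta$. Then $\alpha=1/h_j$ and $\alpha'=1/h_{j'}$ are positive, and $\alpha+\alpha'>4$.

Choose $B$ as above and let $B'=B\setminus\{j'\}$. Every row meets $B$, because $\mathcal S$ contains the indicator of that row. Every row also meets $B'$, because the row of $j'$ contains a negative entry of $h$. The elements of $\mathcal S$ that vanish on $B'$ form a line. It is spanned by an array $v$ with $v_{j'}=-\alpha'$, and $\langle h,v\rangle=0$ forces $v_j=\alpha$.

For $t\in(0,1)$, assign the weights

$$
w=N\ \text{ on }B',\qquad w_j=\frac1{\alpha^2t},\qquad w_{j'}=\frac1{\alpha'^2(1-t)},\qquad w=\frac1N\ \text{ elsewhere}.
$$

As before, $y$ is bounded and $y=O(1/N)$ on $B'$. The equations $\sum wyv=0$ and $\langle h,y\rangle=1$ give

$$
\frac{y_j}{\alpha t}-\frac{y_{j'}}{\alpha'(1-t)}\to0,\qquad \frac{y_j}{\alpha}+\frac{y_{j'}}{\alpha'}\to1.
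$$

Hence $y_j\to\alpha t$ and $y_{j'}\to\alpha'(1-t)$. Define the instance by (12), and choose $E\in\mathcal U$ so that $AE$ equals $v$ up to row constants.

**The head is not a global minimum.** Let $F_N(s)=\beta^{-1}(\sum w)\,[\mathcal L(W^\circ+sE)-\mathcal L(W^\circ)]$. Then

$$
F_N'(s)=\sum_i\Big(\sum_aw_{ia}\Big)\operatorname{Cov}_{p_i^s}(v_i,\ sv_i-y_i),\qquad p^s_{ia}\propto w_{ia}e^{sv_{ia}}.
$$

Each row has total weight of order $N$. Since $v=0$ and $wy=O(1)$ on $B'$, tilting changes that total by $O(1)$, and both means in the covariance are $O(1/N)$. So only the entries $j$ and $j'$ survive as $N\to\infty$. Uniformly for bounded $s$, $F_N$ converges to the function $f_t$ with $f_t(0)=0$ and

$$
f_t'(s)=\Big(\frac st-1\Big)e^{\alpha s}+\Big(1+\frac s{1-t}\Big)e^{-\alpha's},\qquad f_t''(0)=\frac1{t(1-t)}-\alpha-\alpha'.
$$

Because $\alpha+\alpha'>4$, some $t_0\in(0,\frac12)$ has $f_{t_0}''(0)=0$. For small $s$, the sign of $f_{t_0}'(s)$ is the sign of

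$$
\log\Big(1+\frac s{1-t_0}\Big)-\log\Big(1-\frac s{t_0}\Big)-(\alpha+\alpha')s=\frac{s^2}2\Big(\frac1{t_0^2}-\frac1{(1-t_0)^2}\Big)+O(s^3),
$$

which is positive for $s\ne0$. Thus $f_{t_0}(s_0)<0$ for some $s_0<0$. Fix $t$ slightly below $t_0$, so that $f_t(s_0)<0$ and $f_t''(0)>0$. For large $N$ we then have $\mathcal L(W^\circ+s_0E)<\mathcal L(W^\circ)$.

**The head is an attracting local minimum.** For $S\in\mathcal S$, define

$$
Q_N(S)=\frac N2\sum_{e\in B'}S_e^2+\sum_{e\notin B'}w_e(1-y_e)S_e^2.
$$

We claim that $Q_N(S)\ge c_1\|S\|^2$ for some $c_1>0$ and all large $N$. Otherwise there are unit arrays $S_N$ with $\limsup Q_N(S_N)\le0$ along a sequence $N\to\infty$. The second sum is bounded, so the first forces $S_N\to0$ on $B'$. A subsequence therefore converges to $\lambda v$ with $\lambda\neq0$. Along it,

$$
\liminf Q_N(S_N)\ge\lambda^2\Big(\frac{1-\alpha t}{t}+\frac{1-\alpha'(1-t)}{1-t}\Big)=\lambda^2f_t''(0)>0,
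$$

a contradiction.

For large $N$ we have $\sum w(1-y)S^2\ge Q_N(S)$. By (4), the Hessian at $W^\circ$ is positive definite. By (10), the derivative of the update map at $W^\circ$ has operator norm less than one, so $W^\circ$ attracts a neighborhood.

**A reference inside the student family.** Suppose $V=2$ and no two features are parallel. The positive entries $j,j'$ lie in different rows, whose features are independent. So there is a head $W'$ with $\operatorname{softmax}(W'^\top\boldsymbol a_i)\propto w_i$ in those two rows. In every other row, replace $w_i$ by the multiple of $\operatorname{softmax}(W'^\top\boldsymbol a_i)$ that preserves $\nu_i=w_{i1}w_{i2}/(w_{i1}+w_{i2})$. Keep $W^\circ$ and use (12). Now $Z=A(W'-W^\circ)$ up to irrelevant row constants.

Write $\partial S_i=S_{i1}-S_{i2}$. Up to the common factor $\beta/\sum w$, row $i$ contributes

$$
-\nu_i\,\partial y_i\,\partial S_i\qquad\text{and}\qquad\nu_i\big(1+(p_{i1}-p_{i2})\partial y_i\big)(\partial S_i)^2
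$$

to the first and second derivatives at $W^\circ$ in the logit direction $S$. The first expression is unchanged, so $W^\circ$ remains stationary. Each modified row is of one of two kinds.

- Both entries lie in $B'$. Then $\partial v_i=0$ and $\partial y_i\to0$. The row contributes nothing to $F_N$, and its Hessian term changes by a factor $1+o(1)$.
- One entry had weight $1/N$. Then $\nu_i\le1/N$, so the row contributes $O(1/N)$ to the Hessian and to $F_N$ on bounded intervals.

Thus $F_N$ has the same limit, and the rescaled Hessian is at least $Q_N-O(1/N)$. Both conclusions persist. ∎

*Proof of Proposition A.1.* (a) Let $\bar a=\sqrt2a_{\max}$. By (5), (6), and Theorem 2,

$$
\varepsilon_{k+1}\le\varepsilon_k\big(1-c_0e^{-\bar a\varepsilon_k}\big).
$$

Using $\varepsilon_k\le R_0$ gives the first bound. For the second, we may assume $\varepsilon_k>0$. Let $U$ be an antiderivative of $e^{\bar as}/s$ on $(0,\infty)$, and put $s^+=s(1-c_0e^{-\bar as})$. Since $c_0\le\frac12$, we have $\bar a(s-s^+)\le\frac12$. Consequently

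$$
U(s)-U(s^+)\ge e^{\bar as^+}\frac{s-s^+}{s}=c_0e^{-\bar a(s-s^+)}\ge\frac{c_0}2.
$$

Summing, and using $(e^{\bar as}-1)/s\le\bar ae^{\bar as}$, we obtain

$$
\frac{c_0k}{2}\le U(R_0)-U(\varepsilon_k)\le\log\frac{R_0}{\varepsilon_k}+e^{\bar aR_0}-1.
$$

(b) At $W_\infty$, Lemma 4 and (4)–(6) bound the Hessian below by $(\beta-\beta_c)\gamma m_\star e^{-\xi/\beta}I$. Together with (10), this bounds the operator norm of the derivative of the update map by the stated rate.

(c) Here (4)–(6) give $\eta\nabla^2\mathcal L\preceq I$ everywhere, so each step lowers the loss by at least $\frac\eta2\|\nabla\mathcal L\|^2$. In (11),

$$
\sum wv^2=\langle\dot\tau,G_W^{-1}\dot\tau\rangle\ge\frac2\Lambda\|\dot\tau\|^2.
$$

Hence $\mathcal L$ is $2(\beta-\beta_c)/\Lambda$-strongly convex as a function of $\tau$, with gradient $G_W^{-1}\nabla\mathcal L$. Along the iterates $G_W\succeq m\gamma I$, so

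$$
\mathcal L(W_k)-\min\mathcal L\le\frac{\Lambda\,\|\nabla\mathcal L(W_k)\|^2}{4(\beta-\beta_c)m^2\gamma^2}.
$$

Combining this with the decrease per step gives the rate. ∎

### A.4 Proofs of the Supporting Lemmas

*Proof of Lemma 3.* Along $p^s\propto pe^{sv}$, the derivative of $\mathrm{KL}(p^s\|q)$ is $\operatorname{Cov}_{p^s}(v,\log(p^s/q))$. Differentiating again at $s=0$, with $v$ centered, gives $\mathbb E_pv^2-\mathbb E_p[xv^2]$. This proves (4).

For $u\perp\mathbf 1$, we have

$$
\Big(\min_ap_a\Big)\|u\|^2\le\min_c\sum_ap_a(u_a-c)^2=\operatorname{Var}_p(u)\le\tfrac14(\max u-\min u)^2\le\tfrac12\|u\|^2.
$$

Taking $u=E^\top\boldsymbol a_i$ proves (5).

The first two bounds in (6) follow from (1) and $\mathrm{KL}\ge0$. The third follows from Hoeffding's lemma, since $\mathrm{KL}(p_i\|q_i)=\log\mathbb E_{p_i}e^{x_i}$ and $x_i$ is centered. Finally, $|x_{ia}|$ is at most the range of row $i$ of $D/\beta-AW$. That range is at most the right side of (7). ∎

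*Proof of Lemma 4.* Every vector in a subspace is a sum of circuits whose nonzero entries have the same strict signs as the corresponding entries of the vector (Rockafellar, 1969). Apply this to $wy\in\mathcal S^\perp$. Each circuit $h$ in the sum has $h_jy_j>0$ on its support. Since $y-D/\beta\in\mathcal S$,

$$
\sum_j|h_j||y_j|=\langle h,y\rangle=\frac{\langle h,D\rangle}{\beta}. \tag{13}
$$

Every $j$ with $y_j\ne0$ lies in the support of one of these circuits. Hence $|y_j|\le\xi/\beta$.

Fix one such circuit and $v\in\mathcal S$. The numbers $\phi_j=h_jv_j$ sum to zero. Let $C_h$ be the largest value of $1/h_j+1/h_{j'}$ over distinct positive entries of $h$. The polytope $\{\phi:\sum\phi_j=0,\ \|\phi\|_1\le2\}$ has vertices $e_j-e_{j'}$. At each vertex, the convex function $\sum_{h_j>0}\phi_j^2/h_j$ is at most $C_h$. Homogeneity, Cauchy–Schwarz, (13), and (2) now give

$$
\begin{aligned}
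\sum_jh_jv_j^2&\le\sum_{h_j>0}h_jv_j^2\le\frac{C_h}4\Big(\sum_j|h_jv_j|\Big)^2\\
&\le\frac{C_h}{4}\,\frac{\langle h,D\rangle}{\beta}\sum_{h_j\ne0}\frac{|h_j|}{|y_j|}v_j^2\le\frac{\beta_c}\beta\sum_{h_j\ne0}\frac{|h_j|}{|y_j|}v_j^2.
\end{aligned}
$$

Sum over the circuits. The coefficients $|h_j|/|y_j|$ add up to $w_j$ wherever $y_j\neq0$, which proves the inequality.

Suppose $\beta_c>0$ and equality holds. Then $v_j=0$ wherever $y_j=0$. For each circuit, equality in the first step makes $v$ vanish at the negative entries of $h$. Equality in Cauchy–Schwarz makes $|v_j|/|y_j|$ constant on the support of $h$. Since $h$ has a negative entry, $v$ vanishes on that whole support. Thus $v=0$. ∎

*Proof of Lemma 5.* We have $x=y-\overline{A(W-T)}$, and $wy$ is orthogonal to $\mathcal S$. Substituting in (4) gives the gradient formula.

The Hessian of $\psi$ is $G_W$, which is positive definite on $\mathcal U$. The gradient of a finite, differentiable, strictly convex function is a bijection onto the interior of the domain of its conjugate (Rockafellar, 1970, Theorem 26.5). That set is open and convex, and the inverse map is smooth by the inverse function theorem.

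The third derivative of $\psi$ is $\nabla^3\psi[E,E,E']=\sum w\,\overline{AE}^{\,2}\,\overline{AE'}$. If $\ddot\tau=0$, it follows that $\langle E',G_W\ddot W\rangle=-\sum wv^2\,\overline{AE'}$ for all $E'\in\mathcal U$. Taking $E'=W-T$ gives

$$
\langle\nabla\mathcal L,\ddot W\rangle=-\beta\sum w(y-x)v^2.
$$

Adding $\nabla^2\mathcal L[\dot W,\dot W]$ from (4) proves (8). ∎

*Proof of Lemma 6.* Define

$$
\rho_l=\sqrt r\,\epsilon\big((3/\theta)^l-1\big),\qquad \Phi(X)=\max_{F\text{ flat}}\big\{\|P_FX\|^2+\rho_{\operatorname{codim}F}^2\big\}.
$$

Since $\|X\|^2\le\Phi(X)$ and $\Phi(0)\le\rho_r^2$, it suffices to show that a step $X\mapsto X^+$ cannot increase $\Phi$.

Let $F$, of codimension $l$, attain the maximum at $X^+$. Put $f=P_FX^+$ and $\zeta=X^+-f$. Comparing $F$ with the whole space gives $\|\zeta\|\le\rho_l$. If $P_Fu_j=0$, then $\langle u_j,f\rangle=0$. Otherwise, comparing $F$ with $F\cap u_j^\perp$ gives $\langle u_j,f\rangle^2/\|P_Fu_j\|^2\ge\rho_{l+1}^2-\rho_l^2$, and hence

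$$
|\langle u_j,f\rangle|\ge\theta(\rho_{l+1}-\rho_l)\ge2\rho_l+2\sqrt r\,\epsilon.
$$

For this step, write $M=\sum_j\lambda_ju_j\otimes u_j$, $g=\sum_j\lambda_jt_ju_j$, and $\sigma=\sum_j\lambda_j|\langle u_j,f\rangle|$. Then

$$
\langle f,Mf\rangle\ge(2\rho_l+2\sqrt r\,\epsilon)\sigma,\qquad\|Mf\|\le\sigma,\qquad|\langle f,g\rangle|\le\epsilon\sigma.
$$

Cauchy–Schwarz also gives $\|g\|\le\epsilon\sqrt{\operatorname{tr}M\cdot\|M\|_{\rm op}}\le\epsilon\sqrt r/2$.

Let $J=(I-M)^{-1}=I+MJ$, so that $\|J\|_{\rm op}\le2$ and $JM\succeq M$. The update reads $X-X^+=J(MX^+-g)$. Therefore

$$
\begin{aligned}
\langle f,X-X^+\rangle&=\langle f,JMf\rangle+\langle Mf,J\zeta\rangle-\langle f,g\rangle-\langle Mf,Jg\rangle\\
&\ge\sigma\big(2\rho_l+2\sqrt r\,\epsilon-2\rho_l-\epsilon-\sqrt r\,\epsilon\big)\ge0.
\end{aligned}
$$

Thus $\|P_FX\|^2\ge\|f\|^2+2\langle f,X-X^+\rangle\ge\|f\|^2$, and so $\Phi(X)\ge\Phi(X^+)$. ∎

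### A.5 Vocabulary Size and the Cost of Minibatching

**The fixed-weight constants do not grow with the vocabulary.** Let $h$ be a circuit with nonzero columns $h^{(1)},\dots,h^{(s)}\in\ker A^\top$. Any relation $\sum_ac_ah^{(a)}=0$ produces an element of $\mathcal S^\perp$ with columns $c_ah^{(a)}$, supported inside the support of $h$. By minimality it is a multiple of $h$. The relations therefore form a line, and $s\le n-\operatorname{rank}A+1$.

Up to scaling and deleting zero columns, only finitely many circuits thus occur over all vocabulary sizes. Let $\chi(A)$ be the largest value of $\|h\|_1/\min_{h_j\ne0}|h_j|$ among them. Since $|\langle h,D\rangle|\le\|h\|_1\delta$, we obtain $\xi\le\chi(A)\delta$.

**Changing weights can amplify the error exponentially.** The next example shows that $\kappa\delta$ in Theorem 2 cannot be replaced by $\xi$ times a polynomial in $n$ and $d$. Its design follows the switched-capacitor voltage doubler (see Makowski and Maksimović, 1995).

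**Proposition A.2 (Exponential amplification).** *For each $M\ge1$, there is an instance with $V=2$, $n=4M+1$, $d=3M+1$, $Z=0$, feature entries in $\{0,\pm1\}$, and $\xi=1$, with the following property. If each step uses one independent, uniformly random prefix, and $0<\eta\le1/(3\beta)$ is constant, then almost surely*
$$
\limsup_k\|x(W_k)\|_\infty\ge\frac{2^{M-2}}{\beta}.
$$

*Proof.* Name the coordinates of $\vartheta=\beta W(e_1-e_2)$ as $s_0$ and $(b_l,f_l,s_l)$ for $1\le l\le M$. Let the linear forms $\boldsymbol a_i^\top\vartheta$ be $s_0$ and, for each $l$,

$$
b_l,\qquad b_l-s_{l-1},\qquad b_l+f_l-s_{l-1},\qquad b_l+f_l-s_l.
$$

Set $D_{i1}-D_{i2}=1$ for the form $s_0$, and $0$ for all others.

In the coordinates $b_l$, $b_l+f_l$, $s_l$, each form is a difference of potentials along an edge of a graph with one grounded vertex. Circuits therefore correspond to cycles, and the nonzero entries of a circuit have equal magnitude. The edge $s_0$ lies on a cycle, so $\xi=1$.

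By Theorem 2, the set $\Omega$ of limit points of $\vartheta_k$ is nonempty and compact. By the conditional Borel–Cantelli lemma, almost surely every rational ball that is visited infinitely often is followed infinitely often by each prefix. By continuity, $\Omega$ is then invariant under each single-prefix update.

Such an update moves $\vartheta$ orthogonally toward the hyperplane $\boldsymbol a_i^\top\vartheta=D_{i1}-D_{i2}$, by the fraction $2\eta\beta p_{i1}p_{i2}\|\boldsymbol a_i\|^2\le\frac12$ of the distance. This fraction is bounded below on $\Omega$. Repeating the update shows that $\Omega$ is invariant under the projection onto each hyperplane. By alternating projections, it is also invariant under the projection onto any nonempty intersection of two of them.

We prove the following claim $\mathsf C_l$ by induction: any point of $\Omega$ can be replaced by a point of $\Omega$ with $s_l=2^l$, without changing the coordinates above level $l$. Projecting onto $s_0=1$ proves $\mathsf C_0$. Given $\mathsf C_{l-1}$, perform three operations, passing to limit points as needed.

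1. Alternate $\mathsf C_{l-1}$ with the projection onto $\{b_l=0,\ b_l+f_l=s_{l-1}\}$. Each round halves $f_l-2^{l-1}$. We reach $b_l=0$ and $f_l=2^{l-1}$, with $s_l$ unchanged.
2. Alternate $\mathsf C_{l-1}$ with the projection onto $b_l=s_{l-1}$. We reach $b_l=f_l=2^{l-1}$, with $s_l$ unchanged.
3. Project onto $b_l+f_l=s_l$. This multiplies $s_l-2^l$ by $2/3$.

Repeating these operations proves $\mathsf C_l$.

Finally, apply $\mathsf C_M$ and then operation 1 at level $M$. The resulting point of $\Omega$ has $b_M+f_M-s_M=-2^{M-1}$. The two entries of $x$ in that row differ by $2^{M-1}/\beta$, so one of them has magnitude at least $2^{M-2}/\beta$. ∎
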